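\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reconstruction error estimation and an oracle inequality for the
Expectation Maximization algorithm with Poisson data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the Kullback-Leibler divergence between the unknown object and the
iterates of the Expectation Maximization (EM) algorithm can be estimated from
Poisson data, up to an additive constant, without inverting the forward operator.
The algorithm is run on a random reweighting of the photons, and the photons of
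weight zero are used to estimate the decrease of the error at each step.
The resulting stopping rule satisfies a finite sample oracle inequality for the
reconstruction error, with leading constant arbitrarily close to one, for
arbitrary non-negative objects. The remainder at iterate $k$ is of order
$k\sqrt m\log\log k+m+k^2m^2/\Lambda$, where $m$ is a numerical rank of the
operator and $\Lambda$ is the number of counts under the point spread function.
We assume an exact forward model and a count level that is high with respect to
$m$. This covers every system matrix when each of the $M$ detectors expects many
more than $M$ counts, and periodic Gaussian blur with a large total flux, however
few the counts per detector. With a larger remainder, the inequality also compares
the rule, in distribution, with the ordinary EM run. Finally, we prove that in the
worst case no stopping rule can improve the factor $\sqrt m$, and that the
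minimizer of the predictive risk and the discrepancy principle can be worse than
the proposed rule by an arbitrarily large factor.
\end{abstract}

\section{Introduction}

Images formed by counting photons are commonly restored with the Expectation
Maximization (EM), or Richardson-Lucy, algorithm \cite{lucy,richardson,shepp}.
Its iterates typically approach the object at first and then move away from it, so
the user has to decide where to stop. The iterate one would like to select is the
closest to the object. The reconstruction error, however, can be computed only in
simulations.

The usual stopping rules therefore look at the data space. Some of them compare a
residual with the noise level \cite{benvenuto,bertero,resmerita}. Others minimize
an estimate of the predictive risk, obtained by cross-validation
\cite{coakley,oliveira} or by identities of Stein type
\cite{deledalle,helou,hudson}. In particular, Massa and Benvenuto \cite{massa}
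introduced the estimator PAUKL and proved that it is asymptotically unbiased for
the predictive risk of each fixed iterate. They then asked whether a small
predictive risk actually yields a good reconstruction, and examined the question
numerically. The choice of the stopping index is also a current issue in
cryo-electron microscopy \cite{mordant}.

The known estimators of the risk in the object space \cite{eldar,vonesch} involve
an inverse of the forward operator, and their accuracy can deteriorate badly with
the ill-conditioning \cite{lucka}. Oracle inequalities for the reconstruction error
are available for linear spectral methods \cite{blanchard,cavalier,li}, where the
singular value decomposition makes the iterates explicit. For EM, an object with
edges, point sources or empty regions rules out such a description. We are not
aware of an oracle inequality for its reconstruction error that holds for a general
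operator and a general object.

In this work we prove such an inequality. The starting point is that the
Kullback-Leibler (KL) reconstruction error decreases, in one EM step, by a
scalar product in the data space, up to a second order term that can be controlled.
The scalar product is linear in the mean of the data, so a few held-out photons
estimate it. Summing over the steps gives the error curve up to an additive
constant, and a penalized minimization of this curve gives the stopping rule. We
need no source condition, no lower bound on the object, no information on the
singular values and no linearization of the iteration. We do need an exact forward
model and enough counts with respect to the numerical rank $m$ of the operator
(Definition~\ref{def:adm}). The bound is sharpest for iterates $k$ such that $km$
is small compared with the counts under the point spread function (PSF). It holds
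pathwise for a run on randomly reweighted photons, and in distribution, with a
larger remainder, for the ordinary run.

Several ingredients have a history. For the Landweber method, the expression of the
error decrement as a scalar product in the data space underlies the monotone error
rule \cite{hamarik}, where the unknown part is bounded by the noise level instead
of being estimated. The corresponding one-sided inequality for EM is classical
\cite{csiszar,resmerita}. The random splitting of Poisson counts is used in
\cite{coakley,leiner,oliveira}. A remainder proportional to the square root of the
dimension appears for linear methods in \cite{blanchard}.

Section 2 fixes the model and the hypothesis on the counts. Section 3 presents the
estimator of the reconstruction error, and section 4 the stopping rule and the
oracle inequality. Section 5 contains the lower bound and the comparison with
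other rules, and section 6 our conclusions. All proofs are in the Appendix.

\section{Mathematical formulation}

Let $H\in\R^{M\times N}_+$ be the system matrix, $b\in\R^M_{++}$ the known
background and $x^*\in\R^N_+$ the object. We observe a vector
$Y\sim\mathcal P(\lambda)$ with independent Poisson components, where
\[
\lambda=Hx^*+b,\qquad n:=\sum_i\lambda_i .
\]
We assume $H^T1=1$, which amounts to measuring the object in detected counts.
Entries of $H$ may vanish, and $H$ need not be injective. Products, quotients and
functions of vectors are taken component-wise, and
$D(u,v):=\sum_i (u_i\log(u_i/v_i)+v_i-u_i)$ is the KL divergence.
Given data $y\in\R^M_+$ and a fixed $x_0\in\R^N_{++}$, the EM iterates are
\begin{equation}\label{eq:em}
x_{k+1}=x_kg_k,\qquad g_k:=H^T\frac{y}{\lambda_k},\qquad \lambda_k:=Hx_k+b .
\end{equation}
The indices $i$ and $j$ refer to detectors and pixels, and $k,l$ to iterations.
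We write
\[
r_k:=\frac{y}{\lambda_k}-1,\qquad F(x):=D(y,Hx+b),\qquad D_k:=D(x^*,x_k)
\]
for the relative residual, the discrepancy and the \emph{reconstruction error}.
The last one is denoted by $\mathrm{err}_{\rm KL}$ in \cite{massa}.

The operator enters our bounds through three numbers. The first is
\[
\Lambda:=\Big(\max_j\sum_i\frac{H_{ij}^2}{\lambda_i}\Big)^{-1},
\qquad \min_i\lambda_i\le\Lambda\le n ,
\]
which measures the counts collected under one PSF. The other two are $m$ and $\tau$
in the next definition.

\begin{defn}[Admissible subspace]\label{def:adm}
Let $\nu:=\max\{n^{-2},\,n^{-3/2}/\log(eN)\}$. A subspace $V\subseteq\R^M$ is
$(m,\tau)$-admissible if it has dimension $m$ and
\begin{enumerate}
\item[(i)] for every $j$ there exists $w\in V$ with
$|H_{ij}-w_i|\le\nu\lambda_i$ for all $i$;
\item[(ii)] $\max_i (w_i/\lambda_i)^2\le\tau\sum_i w_i^2/\lambda_i$ for all
$w\in V$.
\end{enumerate}
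\end{defn}

Our results are informative when $m$ is large and $m\tau$ is small. The space
$V=\R^M$ is admissible for \emph{every} matrix, with $m=M$ and
$\tau=1/\min_i\lambda_i$. In this case we are asking that $\min_i\lambda_i\gg M$,
which is a quantitative form of the high count regime of \cite{massa}. For a
smoothing operator $m$ can be much smaller than $M$, and most detectors may record
no photon at all.

\begin{prop}[Gaussian blur]\label{prop:gauss}
Let $h$ be a periodized Gaussian of fixed width on the $d$-dimensional torus. Let
$t_1,\dots,t_M$ be a regular grid, let $t'_1,\dots,t'_N$ be arbitrary points, and
set $H_{ij}=h(t_i-t'_j)/\sum_{i'}h(t_{i'}-t'_j)$. Assume that $b$ is constant.
If $n$ and $M/(\log n)^{d/2}$ are large enough, a space of trigonometric
polynomials depending only on $h$ and $n$ is admissible with
\[
m\asymp(\log n)^{d/2},\qquad \tau\asymp m/n,\qquad \Lambda\asymp n .
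\]
All constants depend only on $h$ and $d$.
\end{prop}

From now on $V$ is a fixed $(m,\tau)$-admissible subspace.

\section{Reconstruction error estimator for the EM algorithm}

Let $\psi(t):=t-1-\log t$ and
\begin{equation}\label{eq:G}
G_k:=\ip{\lambda-\lambda_k}{r_k},\qquad Q_k:=\ip{x_k}{\psi(g_k)} .
\end{equation}

\begin{lemma}[Error decrement]\label{lem:dec}
Assume that $x_k$ and $g_k$ are positive. For every $a>0$ with
$a\ge\|\psi(g_k)\|_\infty$,
\begin{equation}\label{eq:dec}
0\le D_{k+1}-D_k+G_k\le aD_k+2Q_k .
\end{equation}
If moreover $g_k\ge1/2$, then $Q_k\le2\,(F(x_k)-F(x_{k+1}))$.
\end{lemma}

Once the multipliers $g_k$ are close to one, the error thus decreases by about
$G_k$ at each step. This quantity depends on the object only through $\lambda$, and
the dependence is linear.

The following informal remark, which is not used in the proofs, relates $G_k$ to
\cite{massa}. If $r_k$ is replaced with $\log(y/\lambda_k)$, then $G_k$ becomes
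\[
D(\lambda,\lambda_k)+D(\lambda_k,y)-D(\lambda,y).
\]
At high counts, the expected decrement is therefore close to the predictive risk
plus the expected discrepancy minus $M/2$. What determines the slope of the
reconstruction error is the \emph{value} of the predictive risk. PAUKL estimates
this value, but minimizing PAUKL makes no use of it.

For $y=Y$, Hudson's identity \cite{hudson} gives an exactly unbiased estimator of
$\E G_k$, namely
\begin{equation}\label{eq:hudson}
\sum_i\Big(\frac{Y_i(Y_i-1)}{\lambda_k(Y-e_i)_i}-2Y_i+\lambda_k(Y)_i\Big).
\end{equation}
Its fluctuations depend on the sensitivity of the iterates to the data, which we
cannot control in the present generality. We avoid the difficulty by a
randomization.

Fix $\varepsilon\in[1/m,1/2]$. Give each recorded photon, independently, the weight
$0$, $1$ or $2$ with probability $\varepsilon$, $1-2\varepsilon$ and $\varepsilon$.
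Let $y_i$ be the total weight in detector $i$, and $Z_i$ the number of its photons
of weight zero. By the splitting property of the Poisson distribution, $y$ and $Z$
are independent, $\E y=\lambda$ and $Z\sim\mathcal P(\varepsilon\lambda)$. Unless
otherwise stated, \eqref{eq:em} is run on this vector $y$.

Let $v_k$ be the unique vector such that
\begin{equation}\label{eq:v}
\lambda_kv_k\in V,\qquad \ip{w}{v_k}=\ip{w}{r_k}\quad\text{for all }w\in V .
\end{equation}
It is obtained by a weighted least squares fit of $y-\lambda_k$ in $V$, and
$v_k=r_k$ when $V=\R^M$. We estimate $G_k$ by
\begin{equation}\label{eq:Ghat}
\hat G_k:=\ip{Z/\varepsilon-\lambda_k}{v_k},
\end{equation}
the correlation between the residual of the held-out photons and that of the fitted
ones. The estimate is used from the index
\[
k_0:=\min\Big\{k\ge1:\ F(x_k)\le\min_{x\ge0}F(x)+20m\Big\}
\]
onwards. Finally, for a confidence parameter $\beta\ge1$ we set
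\begin{equation}\label{eq:pen}
\pen(k):=\beta\,k\sqrt{m/\varepsilon}\,\log\log(k+16),\qquad
\delta:=C\Big(e^{-\beta/C}+\frac1m+m\tau\Big).
\end{equation}
Here and below $C$ is a sufficiently large absolute constant. It does not enter the
definition of the estimator or of the stopping rule.

\begin{thm}[Reconstruction error estimator]\label{thm:curve}
With probability at least $1-\delta$, the index $k_0$ is finite,
$D_1\ge D_2\ge\dots\ge D_{k_0}$, and for all $k$ with $k_0\le k\le\Lambda/m$
\[
\Big|D_k-D_{k_0}+\sum_{l=k_0}^{k-1}\hat G_l\Big|
\le\pen(k)+C\Big(m+\frac{km}{\Lambda}\,(D_{k_0}+km)\Big).
\]
\end{thm}

The conditioning of $H$ plays no role in this bound. The additive constant
$D_{k_0}$ cannot be estimated in general, since $H$ may have a null space, but it
is irrelevant to the choice of the iterate.

\section{Oracle inequality for the EM algorithm with Poisson data}

The term $aD_k$ in \eqref{eq:dec} is unknown. We account for it by discounting the
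estimated decrements. For $k\ge k_0$ let
\[
a_k:=\|\psi(g_k)\|_\infty+\frac{m}{\|y\|_1},\qquad
A_k:=\prod_{l=k_0}^{k-1}(1+a_l).
\]
Given $\eta\in(0,1]$, let $K$ be the last index with $A_K\le1+\eta$. The stopping
index is
\begin{equation}\label{eq:rule}
\hat k\in\mathop{\rm arg\,min}_{k_0\le k\le K}
\Big\{-\sum_{l=k_0}^{k-1}\frac{\hat G_l}{A_{l+1}}+\pen(k-k_0)\Big\}.
\end{equation}
Its computation requires one EM run up to $K$ and the minimum value of the convex
function $F$. The main result of the paper is the following.

\begin{thm}[Oracle inequality for the reconstruction error]\label{thm:oracle}
For all $H$, $b$, $x^*$, $x_0$ as in section 2 and every $(m,\tau)$-admissible
subspace, with probability at least $1-\delta$,
\begin{equation}\label{eq:oracle}
D(x^*,x_{\hat k})\le\inf_{k\ge1}\Big\{(1+\eta)\,D(x^*,x_k)
+C\Big(\pen(k)+m+\frac{k^2m^2}{\eta\Lambda}\Big)\Big\}.
\end{equation}
\end{thm}

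To read the remainder, consider first the discrepancy type rule that stops at
$k_0$. The proof shows that $D_{k_0}\le D_k+Ckm$ for all $k\ge1$. Heuristically,
each mode that is being resolved at iteration $k$ adds an amount of order $k$ to
the error, so $km$ is at least as large as the whole propagated noise.
Theorem~\ref{thm:oracle} replaces $km$ with essentially $k\sqrt m$. For example,
suppose that the best index $k^*$ satisfies $k^*m\le LD_{k^*}$ for some $L$. Then
\eqref{eq:oracle} gives
\[
\frac{D_{\hat k}}{D_{k^*}}\le1+\eta
+CL\Big(\frac{\beta\log\log(k^*+16)}{\sqrt{\varepsilon m}}+\frac1{k^*}\Big)
+\frac{CL^2D_{k^*}}{\eta\Lambda}.
\]
We do not claim that the remainder is of lower order in every problem.
Theorem~\ref{thm:lower} shows that no rule can have this property.

For the Gaussian blur of Proposition~\ref{prop:gauss}, with $\beta$, $\varepsilon$
and $\eta$ fixed, the remainder is of order
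\[
k(\log n)^{d/4}\log\log(k+16)+(\log n)^{d/2}+\frac{k^2(\log n)^d}{n}.
\]
This holds uniformly in the object, in the number of pixels and in the number of
detectors allowed there.

Inequality \eqref{eq:oracle} refers to the run on $y$. The photons of weight two
were introduced so that this run is statistically close to the ordinary one.

\begin{prop}\label{prop:chi}
For every $\lambda\in\R^M_{++}$ and $\varepsilon<1/2$, the $\chi^2$ divergence of
the law of $y$ from $\mathcal P(\lambda)$ equals $(1-4\varepsilon^2)^{-M/2}-1$.
\end{prop}

\begin{cor}[Comparison with the ordinary run]\label{cor:full}
Let $\varepsilon=\gamma/\sqrt M\ge1/m$ with $\gamma\le1/4$. Denote by
$\mathrm{OR}(Y)$ the right-hand side of \eqref{eq:oracle}, computed along the EM
iterates of the original data $Y$. Then, for all $t$,
\[
\Pb\big(D(x^*,x_{\hat k})>t\big)\le\Pb\big(\mathrm{OR}(Y)>t\big)+\gamma+\delta .
\]
\end{cor}

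For $V=\R^M$ and fixed $\beta$ and $\gamma$, the penalty in this comparison is of
order $kM^{3/4}\log\log(k+16)$.

\section{Optimality and comparison with other stopping rules}

Both results of this section concern faint sources on a very bright background:
\begin{equation}\label{eq:ex}
N=M,\qquad H=I,\qquad x_0=1,\qquad b_i=e^{2M}.
\end{equation}
Here $V=\R^M$ is admissible with $m\tau\to0$, so Theorem~\ref{thm:oracle} applies.
The example is extreme, and its purpose is to delimit what can hold for all
problems.

\subsection{Optimality of the remainder}

The factor $\sqrt m$ in \eqref{eq:oracle} cannot be reduced, even at the price of
an arbitrarily large leading constant.

\begin{thm}\label{thm:lower}
Fix $\varepsilon\in[0,1/2]$, where $\varepsilon=0$ means $y=Y$. For every $L\ge1$
there exists $c>0$ such that, in problem \eqref{eq:ex} with $M$ large enough, no
index $\tilde k$ computed from the data and from auxiliary randomness satisfies
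\[
D_{\tilde k}\le L\inf_{k\ge1}\Big\{D_k+c\,k\sqrt M+M+\frac{k^2M^2}{\Lambda}\Big\}
\]
with probability at least $3/4$ for every object $x^*$.
\end{thm}

\subsection{Predictive risk and discrepancy principle}

In the inverse crime experiments of \cite{massa} the predictive risk is a good
guide to the reconstruction error. This is not true in general, even when the risk
is known exactly.

\begin{thm}\label{thm:pred}
For every $L\ge1$ there are objects in problem \eqref{eq:ex} with the following
property. Stop the ordinary EM run in any of these ways:
\begin{enumerate}
\item[(i)] at a minimizer of the predictive error $D(\lambda,\lambda_k)$;
\item[(ii)] at a minimizer of the predictive risk $\E D(\lambda,\lambda_k)$;
\item[(iii)] at the first $k$ with $D(Y,\lambda_k)<M/2$.
\end{enumerate}
With probability tending to one as $M\to\infty$, the reconstruction error is at
least $L$ times that of rule \eqref{eq:rule} with $V=\R^M$, $\varepsilon=1/4$,
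$\eta=1$ and $\beta=\log M$.
\end{thm}

\section{Conclusions}

Under the count condition of section 2, the semiconvergence curve of the EM
algorithm can be estimated from the data. Its penalized minimizer competes with all
the iterates of the same run in reconstruction error, whatever the object, and the
dependence of the penalty on the dimension is optimal in the worst case.

Three questions remain. First, the comparison with the ordinary run holds only in
distribution and costs a factor $M^{1/4}$. A concentration bound for
\eqref{eq:hudson} could remove both restrictions. Second, the term
$k^2m^2/\Lambda$ allows the whole misfit to sit under a single PSF, which should be
pessimistic for wide fields of view. We have not optimized the constants or tested
the rule numerically. Third, Lemma~\ref{lem:dec} uses $\lambda=Hx^*+b$, so errors
in the forward model are not covered.

\appendix
\section*{Appendix}
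\setcounter{section}{1}
\setcounter{thm}{0}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
Since $h$ is bounded above and below, $H_{ij}\asymp1/M$ and $\lambda_i\asymp n/M$.
Hence $\Lambda\asymp n$. Let $V$ consist of the restrictions to the grid of the real
trigonometric polynomials of degree at most $R$ in each variable. If $R$ is a large
multiple of $\sqrt{\log n}$, truncating the Fourier series of $h$ approximates each
column within $n^{-2}\lambda_i$, which gives (i). For $M\ge(2R+1)^d$ we have
$m=(2R+1)^d$, and the discrete Parseval identity gives
$\max_iw_i^2\le(m/M)\sum_iw_i^2$ on $V$. This yields (ii) with $\tau\asymp m/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
As $g_k-1=H^Tr_k$ and $H(x^*-x_k)=\lambda-\lambda_k$,
\[
D_k-D_{k+1}=\ip{x^*}{\log g_k}-\ip{x_k}{g_k-1}=G_k-\ip{x^*}{\psi(g_k)} .
\]
The last scalar product is non-negative. Young's inequality reads
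$\ip{x^*}{f}\le D_k+\ip{x_k}{e^f-1}$. We apply it to $f=\psi(g_k)/a\in[0,1]^N$ and
use $e^f-1\le2f$, which proves \eqref{eq:dec}.

By Jensen's inequality,
$\log(\lambda_{k+1}/\lambda_k)\ge H(x_k\log g_k)/\lambda_k$. This gives the
classical bound
\begin{equation}\label{eq:mono}
F(x_k)-F(x_{k+1})\ge\ip{x_k}{g_k\log g_k-g_k+1}\ge0 .
\end{equation}
Comparing second derivatives shows that $\psi(t)\le2(t\log t-t+1)$ for $t\ge1/2$,
and the second claim follows.
\end{proof}

We now prepare the proofs of Theorems \ref{thm:curve} and \ref{thm:oracle}. The
constant $C$ may change from line to line. We may assume that $1/m+m\tau$ is below
any prescribed absolute constant, since otherwise $\delta\ge1$. A quantity is
called \emph{small} if it tends to zero with $1/m+m\tau$, uniformly in everything
else.

For $u\in\R^M_+$ we write $\ip{f}{f'}_u:=\sum_iu_if_if'_i$, with associated
seminorm $\|\cdot\|_u$. Let $W:=\{w/\lambda:w\in V\}$. By admissibility,
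$\|f\|_\infty\le\sqrt\tau\|f\|_\lambda$ on $W$, and the columns of $H$ decompose as
\[
H_{\cdot j}/\lambda=f^j+\rho^j,\qquad f^j\in W,\qquad
\|\rho^j\|_\infty\le\nu .
\]
Let $\phi^1,\dots,\phi^m$ be a $\lambda$-orthonormal basis of $W$ and
$\ell_i:=\sum_a(\phi^a_i)^2$. Then $\ell_i\le\tau$ and $\sum_i\lambda_i\ell_i=m$.
In particular $n\ge m/\tau\ge m^2$, and so $\nu\le n^{-3/2}$.

\begin{lemma}\label{lem:event}
With probability at least $1-C(1/m+m\tau)$ the following hold:
\begin{enumerate}
\item[(a)] $n/2\le\|y\|_1\le2n$;
\item[(b)] $\frac12\|f\|^2_\lambda\le\|f\|_y^2\le2\|f\|_\lambda^2$ for all $f\in W$;
\item[(c)] $|\ip{y-\lambda}{f}|\le\sqrt{3m}\,\|f\|_\lambda$ for all $f\in W$;
\item[(d)] $|\ip{y-\lambda}{\rho^j}|\le4\sqrt m/n$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $y_i$ are independent, with variance $(1+2\varepsilon)\lambda_i\le2\lambda_i$
and fourth cumulant $(1+14\varepsilon)\lambda_i\le8\lambda_i$. Chebyshev's
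inequality gives (a).

The matrix $\Gamma_{aa'}=\ip{\phi^a}{\phi^{a'}}_y$ satisfies
$\E\|\Gamma-I\|_F^2\le2\sum_i\lambda_i\ell_i^2\le2m\tau$, so Markov's inequality
gives (b).

The variable $\sum_a\ip{y-\lambda}{\phi^a}^2$ has mean at most $2m$ and variance at
most $8m+8\sum_i\lambda_i\ell_i^2\le16m$. It therefore exceeds $3m$ with
probability at most $16/m$, which gives (c).

If $\nu=n^{-2}$, then (d) follows from (a). Otherwise let $t=1/(2\nu\sqrt n)$.
Since $e^s-1-s\le s^2$ for $|s|\le1$, we have
$\log\E e^{\pm t\ip{y-\lambda}{\rho^j}}\le2t^2n\nu^2=1/2$. Hence (d) fails for a
given $j$ with probability at most $4(eN)^{-2\sqrt m}\le4/(mN)$.
\end{proof}

We denote this event, which depends only on $y$, by $\Omega$. One EM step maps any
point into $\{\|x\|_1\le\|y\|_1\}$ without increasing $F$. So on $\Omega$ the
vectors $x^*$, $x_k$ for $k\ge1$, and a minimizer of $F$ all have $\ell^1$ norm at
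most $2n$.

The next step uses the fact that the multipliers $g_k$ do not change when the rows
of $H$ and $b$ are rescaled. We choose a rescaling that almost preserves the column
sums and reduces the noise level to the order of $m$. The weights are the
calibration weights of survey sampling \cite{deville}. On $\Omega$, let
$\omega\in W$ be defined by $\ip{\omega}{f}_y=\ip{y-\lambda}{f}$ for all $f\in W$.
By (b) and (c), $\|\omega\|_y\le\sqrt{6m}$, and
$\|\omega\|_\infty\le\sqrt{12m\tau}$ is small. Set
\[
\tilde y:=y(1-\omega),\qquad \tilde H_{ij}:=\frac{\tilde y_i}{\lambda_i}H_{ij},
\qquad \tilde b:=\frac{\tilde y}{\lambda}\,b,\qquad s:=\tilde H^T1 .
\]
Then $\tilde Hx^*+\tilde b=\tilde y$ and $\ip{\tilde y-\lambda}{f}=0$ for $f\in W$.
Consequently, by (a) and (d),
\begin{equation}\label{eq:s}
s_j-1=\ip{\tilde y-\lambda}{\rho^j}
=\ip{y-\lambda}{\rho^j}-\ip{\omega}{\rho^j}_y,
\qquad \|s-1\|_\infty\le8\sqrt m/n .
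\end{equation}
Expressions involving the rescaled system are restricted to the detectors with
$y_i>0$. By Taylor's formula, if $\|u/y-1\|_\infty$ and $\|u'/y-1\|_\infty$ are
small, then
\begin{equation}\label{eq:quad}
\tfrac37\|(u-u')/y\|_y^2\le D(u,u')\le\tfrac47\|(u-u')/y\|_y^2 .
\end{equation}
Let $\tilde\lambda_k:=\tilde Hx_k+\tilde b=\tilde y\lambda_k/\lambda$ and
$\tilde F(x):=D(y,\tilde Hx+\tilde b)$. By \eqref{eq:quad}, $\tilde F(x^*)\le4m$.

\begin{lemma}\label{lem:burn}
On $\Omega$ we have $D_k-D_{k+1}\ge m$ for $1\le k<k_0$, and in particular
$k_0<\infty$. Moreover $\tilde F(x_k)\le25m$ for $k\ge k_0$.
\end{lemma}

\begin{proof}
The difference $\tilde F(x)-F(x)$ equals $\ip{s-1}{x}$ plus a constant. By
\eqref{eq:s}, its oscillation on $\{x\ge0,\ \|x\|_1\le2n\}$ is at most
$32\sqrt m\le m$. For $k\ge k_0$, \eqref{eq:mono} gives $F(x_k)\le F(x^*)+20m$, and
so $\tilde F(x_k)\le25m$. For $1\le k<k_0$, comparison with a minimizer of $F$
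gives $\tilde F(x_k)\ge19m$.

Put $q:=y/\tilde\lambda_k$, so that $g_k=\tilde H^Tq$. This shows that all the
multipliers are positive and all the $D_k$ are finite. Let
$\lambda':=\tilde H(x^*/s)+\tilde b$. Jensen's inequality gives
$\log g_k\ge\log s+(\tilde H^T\log q)/s$. Therefore, for $k\ge1$,
\begin{align}
D_k-D_{k+1}&\ge\ip{\lambda'-\tilde b}{\log q}-\ip{\tilde\lambda_k-\tilde b}{q-1}
+\ip{x^*}{\log s}-\ip{x_k}{s-1}\nonumber\\
&\ge D(\lambda',\tilde\lambda_k)-D(\lambda',y)-32\sqrt m ,\label{eq:fejer}
\end{align}
where we dropped the non-negative term $\ip{\tilde b}{\psi(q)}$.

By \eqref{eq:s}, $|\lambda'/\tilde y-1|\le16\sqrt m/n$. Hence
$\|\lambda'/y-1\|_\infty$ is small and $\|\lambda'/y-1\|_y^2\le7m$. With
$y':=2\lambda'-y$, \eqref{eq:quad} shows that $D(\lambda',y)$, $D(y,\lambda')$ and
$D(y',\lambda')$ are all at most $4m$. Since $\lambda'$ is the midpoint of $y$ and
$y'$,
\[
D(y,\tilde\lambda_k)+D(y',\tilde\lambda_k)
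=D(y,\lambda')+D(y',\lambda')+2D(\lambda',\tilde\lambda_k).
\]
For $1\le k<k_0$ it follows that $D(\lambda',\tilde\lambda_k)\ge11m/2$. The
right-hand side of \eqref{eq:fejer} is then at least $3m/2-32\sqrt m\ge m$.
\end{proof}

\begin{lemma}\label{lem:local}
On $\Omega$ we have $\sum_{k\ge k_0}Q_k\le40m$ and, for all $k\ge k_0$,
\begin{gather*}
a_k\le Cm/\Lambda,\qquad \|v_k\|_\lambda\le C\sqrt m,\qquad
\|v_k\|_\infty\le C\sqrt{m\tau},\\
|G_k-\ip{\lambda-\lambda_k}{v_k}|\le C\sqrt m,\qquad |G_k|\le Cm .
\end{gather*}
\end{lemma}

\begin{proof}
Fix $k\ge k_0$ and let $p:=\lambda_k/\lambda-1$. Then $p=f+\rho$, where $f\in W$ and
$\rho=\sum_j(x_k-x^*)_j\rho^j$. We have $\|\rho\|_\infty\le3n^{-1/2}$, so
$\|\rho\|_\lambda$ and $\|\rho\|_y$ are at most $5$. From (b) and $\tau\ge1/n$ we
get
\begin{equation}\label{eq:p}
\|p\|_\lambda\le C(\|p\|_y+1),\qquad \|p\|_\infty\le C\sqrt\tau\,(\|p\|_y+1).
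\end{equation}

We claim that $\|p\|_y\le20\sqrt m$. If not, choose $t\in(0,1)$ with
$\|tp\|_y=20\sqrt m$. By \eqref{eq:p}, $\|tp\|_\infty$ is small. By convexity and
Lemma~\ref{lem:burn}, $D(y,\tilde y(1+tp))\le25m$. On the other hand,
\[
\|\tilde y(1+tp)/y-1\|_y=\|tp-\omega(1+tp)\|_y\ge15\sqrt m ,
\]
and this contradicts \eqref{eq:quad}. The claim and \eqref{eq:p} show that
$\|p\|_\lambda\le C\sqrt m$ and that $\|p\|_\infty$ is small.

Each component of $g_k/s$ is an average of components of
$1/((1-\omega)(1+p))$, so $1/2\le g_k\le2$. Lemma~\ref{lem:dec} and the definition
of $k_0$ now give $\sum_{k\ge k_0}Q_k\le40m$.

Let $u:=\omega-p/(1+p)$, so that $\|u\|_y\le C\sqrt m$. We have
$\lambda r_k=\tilde y-\lambda+yu$, and thus, for every $\varphi\in\R^M$,
\begin{equation}\label{eq:key}
\ip{\varphi}{r_k}_\lambda=\ip{\tilde y-\lambda}{\varphi}+\ip{u}{\varphi}_y .
\end{equation}
We use this identity three times.

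First, take $\varphi=f^j+\rho^j$. We have $\|\varphi\|_\lambda\le\Lambda^{-1/2}$,
and both seminorms of $\rho^j$ are at most $2/n$. So (b) and $\Lambda\le n$ give
$\|\varphi\|_y\le C\Lambda^{-1/2}$. Together with \eqref{eq:s}, this yields
$\|g_k-1\|_\infty\le C\sqrt{m/\Lambda}$, and then $a_k\le Cm/\Lambda$ by (a).

Second, take $\varphi=(1+p)v_k$, which belongs to $W$. By \eqref{eq:v},
\[
\tfrac12\|v_k\|_\lambda^2\le\ip{\varphi}{v_k}_\lambda=\ip{\varphi}{r_k}_\lambda
=\ip{u}{\varphi}_y\le C\sqrt m\,\|v_k\|_\lambda .
\]
Hence $\|v_k\|_\lambda\le C\sqrt m$ and
$\|v_k\|_\infty\le2\|\varphi\|_\infty\le C\sqrt{m\tau}$.

Third, take $\varphi=\rho$. Then
$\ip{\rho}{r_k}_\lambda=\ip{x_k-x^*}{s-1}+\ip{u}{\rho}_y$, which is at most
$C\sqrt m$ in absolute value. By \eqref{eq:v},
\[
G_k-\ip{\lambda-\lambda_k}{v_k}=-\ip{f+\rho}{r_k-v_k}_\lambda
=-\ip{\rho}{r_k-v_k}_\lambda ,
\]
so this difference is at most $C\sqrt m$ in absolute value. Finally,
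$|\ip{\lambda-\lambda_k}{v_k}|\le\|p\|_\lambda\|v_k\|_\lambda\le Cm$.
\end{proof}

\begin{lemma}\label{lem:hold}
With probability at least $1-\delta$, the event $\Omega$ occurs and
\begin{equation}\label{eq:hold}
\sum_{l=k_0}^{k-1}|\hat G_l-G_l|\le\tfrac12\pen(k-k_0)
\qquad\text{for all }k\ge k_0 .
\end{equation}
\end{lemma}

\begin{proof}
Condition on $y\in\Omega$. Then $k_0$ and the vectors $v_l$ are fixed, while
$Z\sim\mathcal P(\varepsilon\lambda)$. Let $C_1$ be the constant of
Lemma~\ref{lem:local} and $t:=\sqrt{\varepsilon/m}/C_1$. For $l\ge k_0$ we have
$t\|v_l\|_\infty/\varepsilon\le\sqrt{\tau/\varepsilon}\le1$, because
$\tau\le1/m\le\varepsilon$. Therefore
\[
\log\E e^{\pm t\ip{Z/\varepsilon-\lambda}{v_l}}
\le t^2\|v_l\|_\lambda^2/\varepsilon\le1 .
\]
Moreover $|\hat G_l-G_l|\le|\ip{Z/\varepsilon-\lambda}{v_l}|+C_1\sqrt m$, so
$\E e^{t|\hat G_l-G_l|}\le2e^2$.

For $J\ge0$, let $X_J$ be the average of $|\hat G_l-G_l|$ over
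$k_0\le l<k_0+2^J$. By convexity, $\E e^{tX_J}\le2e^2$. Inequality \eqref{eq:hold}
holds for $2^{J-1}<k-k_0\le2^J$ as soon as
\[
X_J\le\tfrac14\beta\sqrt{m/\varepsilon}\,\log\log(2^{J-1}+16).
\]
By Markov's inequality this fails with probability at most $2e^2(J+2)^{-\beta/C}$.
If $\beta$ exceeds a large absolute constant, the sum over $J$ is at most
$Ce^{-\beta/C}$. For smaller $\beta$ we may assume $\delta\ge1$.
\end{proof}

In the next two proofs we work on the event of Lemma~\ref{lem:hold}.

\begin{proof}[Proof of Theorem \ref{thm:curve}]
The first two claims are in Lemma~\ref{lem:burn}. For $l\ge k_0$,
Lemmas~\ref{lem:dec} and \ref{lem:local} give $D_{l+1}\le(1+Cm/\Lambda)D_l+Cm$.
Hence $D_l\le C(D_{k_0}+km)$ for $k_0\le l\le k\le\Lambda/m$. Summing
\eqref{eq:dec}, we obtain
\[
0\le D_k-D_{k_0}+\sum_{l=k_0}^{k-1}G_l\le C\frac{km}{\Lambda}(D_{k_0}+km)+80m ,
\]
and \eqref{eq:hold} concludes the proof.
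\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Let $S_k:=\sum_{l=k_0}^{k-1}G_l/A_{l+1}$. Since $A_l\ge1$, \eqref{eq:hold} and
\eqref{eq:rule} imply that, for $k_0\le k\le K$,
\begin{equation}\label{eq:S}
S_k-S_{\hat k}\le\tfrac32\pen(k-k_0)-\tfrac12\pen(\hat k-k_0)\le2\pen(k-k_0).
\end{equation}
We distinguish four cases.

1) $k_0\le k\le\hat k$. The upper bound in \eqref{eq:dec}, divided by $A_{l+1}$,
gives
\[
\frac{D_{l+1}}{A_{l+1}}\le\frac{D_l}{A_l}-\frac{G_l}{A_{l+1}}+2Q_l .
\]
Summing from $k$ to $\hat k-1$ and using \eqref{eq:S} and $A_{\hat k}\le1+\eta$, we
find
\[
D_{\hat k}\le(1+\eta)\big(D_k+2\pen(k-k_0)+80m\big).
\]

2) $1\le k<k_0$. We apply case 1 to $k_0$. Since $\pen(0)=0$ and $D_{k_0}\le D_k$,
we get $D_{\hat k}\le(1+\eta)(D_k+80m)$.

3) $\hat k<k\le K$. For $k_0\le l<k$ we have
$0\le1-1/A_{l+1}\le\log A_{l+1}\le Ckm/\Lambda$ and $|G_l|\le Cm$. The lower bound
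in \eqref{eq:dec} then gives
\[
D_{\hat k}-D_k\le\sum_{l=\hat k}^{k-1}G_l
\le S_k-S_{\hat k}+C\frac{k^2m^2}{\Lambda}
\le2\pen(k)+C\frac{k^2m^2}{\Lambda}.
\]

4) $k>K$. From $A_{K+1}>1+\eta$ we deduce $Ckm/\Lambda\ge\log(1+\eta)\ge\eta/2$.
Therefore
\[
D_K\le D_k+\sum_{l=K}^{k-1}G_l\le D_k+Ckm\le D_k+C\frac{k^2m^2}{\eta\Lambda},
\]
and it remains to apply case 1 to the index $K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:chi} and Corollary \ref{cor:full}]
As $1+\chi^2$ is multiplicative over independent components, it suffices to treat
$M=1$. Define the Charlier polynomials by
$(1+u)^ye^{-\lambda u}=\sum_JP_J(y)u^J/J!$. They are orthogonal under
$\mathcal P(\lambda)$, with squared norms $J!\lambda^J$. The function
$f:=\sum_J(\varepsilon/\lambda)^JP_{2J}/J!$ therefore satisfies
\[
\E f(Y)^2=\sum_J\binom{2J}{J}\varepsilon^{2J}=(1-4\varepsilon^2)^{-1/2},\qquad
\E\big[f(Y)(1+u)^Y\big]=e^{\lambda u+\varepsilon\lambda u^2}.
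\]
The last expression equals
$\E(1+u)^y=\exp\big((1-2\varepsilon)\lambda u+\varepsilon\lambda(2u+u^2)\big)$.
So $f$ is the density of the law of $y$, which proves the proposition.

For $\varepsilon=\gamma/\sqrt M$, Bernoulli's inequality gives
$\chi^2\le2\gamma^2/(1-2\gamma^2)\le4\gamma^2$. The total variation distance
between the laws of $y$ and $Y$ is thus at most $\gamma$. The right-hand side of
\eqref{eq:oracle} is a function of $y$ alone, and the corollary follows.
\end{proof}

We turn to problem \eqref{eq:ex}. Put $B:=e^M$, so that the background is $b=B^2$.
Fix $\mu\ge4$ and $\varepsilon\in[0,1/2]$. For $T\subseteq\{1,\dots,M\}$, consider
the object equal to $\mu B$ on $T$ and to zero elsewhere. Let
\[
\zeta_j:=(y_j-b)/B,\qquad k_1:=\lceil MB/(4\mu)\rceil,\qquad k_2:=\lceil MB\rceil .
\]

\begin{lemma}\label{lem:ex}
Let $M\to\infty$ and $|T|=o(M)$. There is $c_1=c_1(\mu)>0$ such that, with
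probability tending to one:
\begin{enumerate}
\item[(a)] at least $c_1M$ pixels $j\notin T$ have $\zeta_j\ge5\mu$, and they
satisfy $B/2\le(x_k)_j\le B\zeta_j$ for all $k\ge k_1$;
\item[(b)] if $|T|\to\infty$, then $D_k\ge\mu MB|T|/2$ for all $k\le k_1$, while
$D_{k_2}\le2MB|T|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $\zeta_j$ are independent, with mean $\mu$ on $T$ and zero elsewhere, and with
variance at most $3$ for large $M$. They are asymptotically normal with variance
$1+2\varepsilon$. With probability tending to one $\max_j|\zeta_j|\le M$, and we
assume this.

The iteration acts on each pixel separately, so we drop the index $j$. The map
$x\mapsto xy/(x+b)$ is increasing, and it does not increase any $x\ge y-b$. Hence
$x_k\le\max\{1,B\zeta\}$. With $\theta:=b/y$ we have $1/x_{k+1}=\theta/x_k+1/y$,
and so
\begin{equation}\label{eq:explicit}
\frac1{x_k}=\theta^k+\frac1y\sum_{l<k}\theta^l,\qquad
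\log\theta=-\frac\zeta B+O\Big(\frac{M^2}{B^2}\Big).
\end{equation}
If $\zeta\ge5\mu$ and $k\ge k_1$, both terms of $1/x_k$ are at most $1/B$. The
central limit theorem and the law of large numbers then give (a).

For $k\le k_1$, \eqref{eq:explicit} gives $\log x_k\le M\zeta_+/(4\mu)+o(1)$.
Since $\log\mu>1$,
\[
D_k\ge\sum_{j\in T}\mu B\big(\log(\mu B)-1-\log(x_k)_j\big)
\ge\mu MB\sum_{j\in T}\Big(1-\frac{(\zeta_j)_+}{4\mu}\Big).
\]
On $T$ we have $\E\zeta_+\le\mu+\sqrt3<2\mu$, and the first part of (b) follows
from Chebyshev's inequality.

For $k=k_2$, \eqref{eq:explicit} gives $1/x_{k_2}\le C(e^{-M\zeta}+M/B)$. Thus
$\log(B/x_{k_2})\le M(1-\zeta)_++C\log M$, and
\[
D_{k_2}\le\mu B\sum_{j\in T}\big(M(1-\zeta_j)_++C\log M+\log\mu\big)
+\sum_{j=1}^M(1+B|\zeta_j|).
\]
The last sum has expectation $O(MB)$. On $T$ we have
$(1-\zeta)_+\le(\zeta-\mu)^2/(4(\mu-1))$, so $\E(1-\zeta)_+\le1/\mu$. This proves
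the second part of (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use the mixture method of \cite{ingster}. Let $\mu:=8L$,
$\alpha:=e^{-\mu^2/2}/2$ and $c:=\alpha/4$, and suppose that $\tilde k$ has the
stated property for arbitrarily large $M$.

For $T=\emptyset$, the choice $k=1$ shows that $D_{\tilde k}=O(M)$ with probability
at least $3/4-o(1)$. By Lemma~\ref{lem:ex}(a), $D_k\ge B/2$ for all $k\ge k_1$.
Hence $\Pb(\tilde k<k_1)\ge3/4-o(1)$.

Now put each pixel in $T$ independently with probability $\alpha/\sqrt M$. The
$\chi^2$ divergence of the resulting law of $Y$ from its law for $T=\emptyset$ is
\[
\Big(1+\frac{\alpha^2}{M}(e^{\mu^2}-1)\Big)^M-1\le e^{1/4}-1 ,
\]
so the total variation distance is below $0.3$. Auxiliary randomness, including the
reweighting, cannot increase it. Under the mixture we therefore have
$\tilde k<k_1$ with probability at least $0.45-o(1)$. The assumed inequality holds
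with probability at least $3/4$. With probability tending to one,
$\alpha\sqrt M/2\le|T|\le\sqrt M$ and Lemma~\ref{lem:ex}(b) holds.

For large $M$ these events intersect. On the intersection, the choice $k=k_2$ and
$\Lambda\ge B^2$ give
\[
4L\,MB|T|\le D_{\tilde k}\le L\big(2MB|T|+2cMB\sqrt M+O(M^4)\big)
\le L(3+o(1))MB|T| ,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pred}]
Let $\mu:=10L$ and $|T|=\lceil M^{3/4}\rceil$. All the statements about random
quantities below hold with probability tending to one.

For rule \eqref{eq:rule} we have $\delta\to0$ and
$\pen(k_2)=O(MB\sqrt M\log^2M)=o(MB|T|)$. Theorem~\ref{thm:oracle} with $k=k_2$
and Lemma~\ref{lem:ex}(b) give $D_{\hat k}\le5MB|T|$.

Now consider the ordinary run, that is $\varepsilon=0$. By Lemma~\ref{lem:ex}(b),
every iterate with $k\le k_1$ has error at least $5L\,MB|T|$. It thus suffices to
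show that the three rules stop no later than $k_1$.

By Lemma~\ref{lem:ex}(a), $D(\lambda,\lambda_k)\ge c_1M/12$ for all $k\ge k_1$. On
the other hand, $\E D(\lambda,\lambda_1)\le\E\|x^*-x_1\|_2^2/b=O(|T|)=o(M)$, where
$\lambda_1$ is the prediction of the first iterate. This settles (i) and (ii).

For (iii), the $j$-th term of $D(Y,\lambda_k)$ is non-increasing in $k$ and equals
$\zeta_j^2/2+o(1)$ at $k=0$, uniformly in $j$. For the pixels of
Lemma~\ref{lem:ex}(a), at $k=k_1$ it is at most
$(\zeta_j-1/2)^2/2+o(1)\le\zeta_j^2/2-1$. Since $\sum_j\zeta_j^2/M\to1$ in
probability, we conclude that $D(Y,\lambda_{k_1})\le(1/2-c_1+o(1))M<M/2$.
\end{proof}

\end{document}
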